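\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Learning Multimodal Energy-Based Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

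\begin{abstract}
An energy-based model specifies a density up to a normalizing constant that is usually intractable. Estimators that avoid this constant, such as score matching, can need exponentially many samples to find the relative weights of the modes. We show that this loss is avoidable. Suppose that the data density belongs to the model and is comparable, on most of its mass, to a mixture of $k$ log-concave densities with polynomially conditioned covariances. Nothing is assumed about the distances or barriers between the components. We construct an estimator, made of two logistic regressions and a reversible birth-death process, that recovers the normalized log-density at most points from polynomially many samples and energy evaluations. For exponential families both regressions are convex, and after polynomially many samples the estimator has the first-order expansion of maximum likelihood. It therefore attains the Cram\'er--Rao bound in polynomial time.
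\end{abstract}

\maketitle

\section{Introduction}

Fitting a density that is specified only up to normalization is a basic task in machine learning and statistics. Maximum likelihood is the statistical benchmark, but it requires the partition function, and evaluating the likelihood is NP-hard already for exponential families with polynomial statistics \cite{PRS}. The standard substitutes are score matching \cite{Hyv}, contrastive divergence \cite{Hin}, and noise-contrastive estimation \cite{GH,CG}.

The first two are well understood when there are no bottlenecks. For regular exponential families with a good Poincar\'e constant, score matching is comparable in efficiency to maximum likelihood \cite{KHR}. Contrastive divergence is nearly optimal when its Markov chain mixes rapidly throughout the parameter set \cite{GHG}. Multimodal data are different. Adding a constant to the energy of one mode changes nothing that can be seen near a sample, so local criteria are blind to the mixing proportions \cite{WK}. Koehler, Heckett and Risteski \cite{KHR} showed that score matching can then lose a factor exponential in the barrier height. Contrasting the data with a fixed noise distribution does see the proportions, but with Gaussian noise it can lose a factor exponential in the dimension \cite{LPSR}. These results leave open a basic question. \emph{Can a multimodal unnormalized model be learned in high dimension, mixing proportions included, in polynomial time and with the efficiency of maximum likelihood?}

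In this work we give a positive answer when the modes are log-concave. A local fit first determines the shape of each mode. We use it to drive a particle that is born from an explicit Gaussian near a data point, spreads over the surrounding mode, and dies if it returns to the Gaussian. Let $h(x)$ be the probability that a particle placed at $x$ dies. By reversibility, the newborn particles have intensity proportional to $Gh$, where $G$ is an explicit function. If $p$ is the data density, then
\begin{equation}\label{eq:idea}
\log \underbrace{\big(p(x)h(x)\big)}_{\text{data that die}}
-\log \underbrace{\big(G(x)h(x)\big)}_{\text{particles born}}
=\log p(x)-\log G(x).
\end{equation}
The intractable factor $h$ cancels. Classifying deaths against births is thus a correctly specified logistic regression for the \emph{normalized} log-density, however poor the local fit is away from the data. No particle needs to cross a barrier.

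\subsection{Contribution.}
We assume that $p$ belongs to the model and is comparable, on most of its mass, to a mixture of $k$ log-concave densities with covariances between $I$ and $\kappa I$. The components are unknown. They may be nonsmooth, have different shapes, overlap, or lie arbitrarily far apart. The other members of the model need not have this structure and need not even be integrable.

Our first main result (Theorem \ref{thm:pac}) is that the estimator recovers $\log p$ to accuracy $\eps$ at most points. The numbers of samples and of energy evaluations are polynomial in the dimension, $k$, $\kappa$, $1/\eps$ and the Vapnik--Chervonenkis (VC) index of the model. They do not depend on the barriers, the distances between the modes, or the smallest weight. For a general model, such as a neural network, this reduces the problem to two supervised regressions.

Our second main result (Theorem \ref{thm:eff}) concerns exponential families, for which the regressions are convex. After polynomially many samples the estimator has the first-order expansion of maximum likelihood. To our knowledge, no polynomial-time estimator was known in this setting even with a polynomial loss of efficiency. The degrees of our polynomials are very large. We have chosen parameters to keep the proofs short and make no claim of practicality.

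\subsection{Related works.}
The closest statistical result is that of Qin and Risteski \cite{QR}. They bound the asymptotic variance of an annealed score matching loss for mixtures of Gaussians with a shared covariance, polynomially in the dimension and the diameter of the means. Chewi, Kalavasis, Mehrotra and Montasser \cite{CKMM} prove that diffusion score matching is asymptotically efficient, and introduce the notion of density estimation used in Theorem \ref{thm:pac}; see also \cite{LKL}. These losses involve the model convolved with Gaussians of all widths, which an energy function does not provide. Other remedies for blindness \cite{ZKH,SOL} come without polynomial guarantees in high dimension. The works \cite{KV,KLV,HMRW} show that a local chain started at the data generates samples with the right proportions, and \cite{KV,KLV} allow a learned score. There the proportions are carried by the stored data, and the fitted energy is not corrected.

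Our process is a form of simulated tempering \cite{MP} with regeneration \cite{GT}. Lee and Santana-Gijzen \cite{LS} sample a mixture whose unnormalized density is known by tempering with Gaussian tilts. We follow them in calibrating the levels inductively and in analyzing only a well-mixing part of the chain. They assume that each component keeps a substantial weight under its tilts. We draw the tilts from stochastic localization \cite{Eld,CE}, so that this property follows from a martingale inequality. Evaluating a density by reversibility goes back to \cite{CJ,MS}, and learning by classifying the direction of a reversible chain appears in \cite{YM}. We treat overlapping modes by the first-index rule of \cite{KLM}, and we pass from exact to learned transitions by a comparison along stationary paths, as in \cite{KLV}.

\section{Local contrast and birth-death process}\label{sec:method}

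\subsection{The model and its wells.}
We observe independent samples $X_1,\dots,X_n$ from a positive probability density $p$ on $\R^d$. The model is a class $\F$ of functions $F:\R^d\to\R$ that we can evaluate. It is closed under adding constants, and $\log p\in\F$. Let the integer $D$ bound the VC-subgraph index \cite[Section 2.6]{VW} of both $\F$ and
\[
\{(x,x')\mapsto F(x)-F(x'):F\in\F\}.
\]
As usual, we assume that these classes are pointwise measurable. For an exponential family
\begin{equation}\label{eq:expfam}
\F=\{F_0+\langle\theta,T\rangle+b:\ \theta\in\R^m,\ b\in\R\}
\end{equation}
one can take $D=m+3$. For ReLU networks $D$ is polynomial in the number of weights \cite{BHLM}.

\begin{assumption}\label{ass}
There are log-concave probability densities $\nu_1,\dots,\nu_k$, called \emph{wells}, with $I\preceq\Cov(\nu_i)\preceq\kappa I$, and numbers $w_0,\dots,w_k\ge0$ and $\lambda\ge1$, such that
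\[
\underline p:=\sum_{i=1}^k w_i\nu_i\le p,\qquad \int(p-\lambda\underline p)_+\,dx\le w_0 .
\]
\end{assumption}

An exact mixture has $\lambda=1$ and $w_0=0$. The parameter $\lambda$ allows rough wells, and $w_0$ allows a part of the distribution about which nothing is known. The lower bound on the covariances fixes the unit of length.

The estimator has one integer parameter $N$. Throughout, $c$ and $C$ denote positive universal constants, $C_0$ is a sufficiently large universal constant, and
\begin{equation}\label{eq:N}
N\ge C_0\max\{d,k,\kappa\},\qquad M=N^8,\qquad \eta=N^{-65}.
\end{equation}
We write $\sigma(r)=1/(1+e^{-r})$. All losses are minimized to additive tolerance $1/N$.

\subsection{Local contrast.}
The first step is conditional noise-contrastive estimation \cite{CG}. Let $\psi$ be the density of $\cN(0,2N^{-4}I)$. For $i\le n_1:=DN^{428}$, obtain $X_i'$ by adding independent noise of density $\psi$ to $X_i$. Let $\tilde F\in\F$ minimize
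\begin{equation}\label{eq:pilot}
\sum_{i=1}^{n_1}-\log\sigma\big(F(X_i)-F(X_i')\big),
\end{equation}
and set $f=e^{\tilde F}$. This regression learns the acceptance probability of Barker's rule \cite{Bar},
\[
\alpha_f(x,x')=\frac{f(x')}{f(x)+f(x')},
\]
on typical nearby pairs. We use nothing else about $f$. It may give the wells entirely wrong weights, and it may have spurious modes of infinite mass.

\subsection{A reversible birth-death process.}\label{sec:ladder}
Fix a point $z$, the \emph{seed}. Let $\phi$ be the density of $\cN(0,N^4I)$ and draw independent $y_1,\dots,y_M\sim\cN(z,N^4I)$. For positive constants $c_\ell$, to be chosen below, define
\begin{equation}\label{eq:levels}
g_\ell(x)=\prod_{i=1}^\ell\frac{\phi(y_i-x)}{\phi(y_i-z)},\qquad
G_\ell(x)=c_\ell\,\frac{f(x)g_\ell(x)}{f(z)\int g_M}\qquad(0\le\ell\le M).
\end{equation}
Put $G_{M+1}=q:=g_M/\int g_M$. This is the density of $\cN(\bar y,N^{-4}I)$, where $\bar y$ is the mean of the $y_i$. We call $(G_\ell)$ a \emph{ladder}. Every $G_\ell$ can be evaluated, and $G_0$ is a known multiple of $f$.

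A \emph{walk} with lowest level $j$ has states $(\ell,x)$ with $j\le\ell\le M$. At each step it \emph{stops} with probability $\eta$. Otherwise it attempts one of three moves, each with probability $1/3$.
\begin{itemize}
\item \emph{Up or down.} Move to $(\ell\pm1,x)$ with probability $G_{\ell\pm1}(x)/(G_\ell(x)+G_{\ell\pm1}(x))$. A move below $j$ is refused. A walk that reaches level $M+1$ \emph{dies}.
\item \emph{Sideways.} Draw fresh $y'_{\ell+1},\dots,y'_M\sim\cN(x,N^4I)$ and let $\bar y'$ be the mean of $y_1,\dots,y_\ell$, $y'_{\ell+1},\dots,y'_M$. Propose $x'\sim\cN(\bar y',N^{-4}I)$ and move to $(\ell,x')$ with probability $\alpha_f(x,x')$.
\end{itemize}
We denote the sideways proposal density by $Q_\ell(x,x')$. Let $h(x)$ be the probability that a walk from $(j,x)$ dies before it stops.

A \emph{birth trial} draws $x\sim q$ and starts a walk at $(M,x)$ with probability
\[
\frac{1-\eta}{3}\cdot\frac{G_M(x)}{G_M(x)+q(x)}.
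\]
The trial succeeds if this walk stops at level $j$. Its final position is then called a \emph{newborn}.

\begin{prop}\label{prop:rev}
For every positive measurable $f$ and all positive $c_\ell$, the newborn of a birth trial has sub-probability density $\eta G_jh$.
\end{prop}

The proof is in Appendix \ref{app:rev}. We \emph{calibrate} the ladder as follows. Set $c_{M+1}=1$. For $j=M,M-1,\dots,0$, try the values
\begin{equation}\label{eq:cand}
c_j=2^iN^{-14}c_{j+1},\qquad i=0,1,\dots,\lfloor28\log_2N\rfloor,
\end{equation}
in increasing order. Test each value by $N/\eta$ birth trials with lowest level $j$, and accept the first that gives at least $2N$ successes. If no value is accepted, discard the ladder. Calibration uses at most $N^9$ tests and $N^{75}$ trials. Afterwards all walks have lowest level $0$.

\subsection{Contrastive estimation with birth-death.}\label{sec:final}
Use the next $N^2$ samples as seeds and calibrate a ladder for each. Write $G^s$ and $h^s$ for the functions $G_0$ and $h$ of the $s$-th retained ladder. The $G^s$ are multiples of $f$, so we can number the ladders to make $G^1\ge G^2\ge\cdots$. Each of the remaining $n_2=n-n_1-N^2$ samples $X$ gives a \emph{block} of labelled examples. All walks below are independent.
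\begin{enumerate}[(a)]
\item Run a walk from $(0,X)$ on every ladder. If some walk dies, record $(s,X)$ with label $+1$, where $s$ is the first ladder on which this happens.
\item On every ladder $s$, run $N/\eta$ birth trials. For each newborn $x$, run a walk from $(0,x)$ on every ladder $s'<s$. If none dies, record $(s,x)$ with label $-1$.
\end{enumerate}
Let $\chi_s=h^s\prod_{s'<s}(1-h^{s'})$. By Proposition \ref{prop:rev}, the positive and negative examples of a block have intensities $p\chi_s$ and $NG^s\chi_s$. As in \eqref{eq:idea}, their log-ratio is $r_{\log p}$, where
\[
r_F(s,x)=F(x)-\log\big(NG^s(x)\big).
\]
Our estimator $\hat F$ minimizes over $\F$ the logistic loss of all recorded examples $(s,x)$ with labels $\tau$,
\begin{equation}\label{eq:loss}
\LL(F)=\sum-\log\sigma\big(\tau\,r_F(s,x)\big).
\end{equation}

\section{Analysis of the birth-death estimator}

\subsection{Coverage of the wells}
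The regression \eqref{eq:loss} is always correctly specified, but it is informative only where both labels occur. The next theorem shows that this region contains almost all the mass of the wells. It is proved in Appendix \ref{app:cover}.

\begin{thm}\label{thm:cover}
Let Assumption \ref{ass} and \eqref{eq:N} hold, and apply step \textup{(a)} to a fresh sample $X\sim p$. With probability at least $1-w_0-C\lambda/N$, the point $X$ is recorded with an index $s$ such that $G^s(X)\ge p(X)/2$.
\end{thm}

Here and below, probabilities include the data and the internal randomness of the estimator. The idea of the proof is that $g_\ell$ is the likelihood of $\ell$ noisy observations of the seed. A Bayesian observer rarely comes to assign a very small probability to the true hypothesis. Hence the well that produced the seed keeps a polynomial share of the mass at every level. A walk can travel along the whole ladder inside this well, whatever the rest of $p$ looks like.

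\subsection{Error analysis}
We now state the two main results, whose proofs are in Appendix \ref{app:error}. The first needs no smoothness, boundedness or moment condition on the model.

\begin{thm}\label{thm:pac}
Let Assumption \ref{ass} hold, let $\eps\in(0,1)$, and suppose that
\begin{equation}\label{eq:size}
N\ge C_0\max\{d,k,\kappa,\lambda/\eps\},\qquad n\ge DN^{429}.
\end{equation}
Then a fresh sample $X\sim p$ satisfies
\[
\PP\big(|\hat F(X)-\log p(X)|>\eps\big)\le w_0+\eps .
\]
\end{thm}

No additive constant is left undetermined, either globally or in any one mode. Theorem \ref{thm:pac} does not control $\hat F$ far from the data. For exponential families we obtain such control, together with the optimal constant.

Consider \eqref{eq:expfam} with true parameter $\theta_*$ and invertible Fisher information $\I=\Cov_p(T)$. Let $\hat\theta$ be the parameter of $\hat F$, and define
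\[
\Psi=\I^{-1/2}(T-\E_pT),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i).
\]
Let $B\ge1$ satisfy $\E_pe^{|\Psi|/B}\le2$. Such a $B$ exists whenever $\theta_*$ is interior to the natural parameter space.

\begin{thm}\label{thm:eff}
There is a universal constant $c>0$ with the following property. Let $\eps\in(0,1)$ and $\eps'=c(\eps/B)^{24}$. Suppose that Assumption \ref{ass} holds with $w_0\le\eps'$, and that \eqref{eq:size} holds with $D=m+3$ and with $\eps'$ in place of $\eps$. Then
\[
\PP\Big(\big|\sqrt n\,\I^{1/2}(\hat\theta-\theta_*)-S_n\big|\le\eps\Big)\ge1-\eps .
\]
\end{thm}

The vector $S_n$ is also the first-order error of maximum likelihood. If $w_0=0$ and we take $N=\lfloor(n/D)^{1/429}\rfloor$, then $\sqrt n(\hat\theta-\theta_*)$ converges in law to $\cN(0,\I^{-1})$, which is the Cram\'er--Rao bound. The theorem also controls the normalized model $p_\theta\propto e^{F_0+\langle\theta,T\rangle}$. Indeed, for $u=\I^{1/2}(\theta-\theta_*)$ with $|u|\le1/(2B)$,
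\[
\mathrm{KL}(p\,|\,p_\theta)=\log\E_pe^{\langle u,\Psi\rangle}=\tfrac12|u|^2+O(B^3|u|^3).
\]
Thus $\mathrm{KL}(p\,|\,p_{\hat\theta})$ has the leading term $|S_n|^2/(2n)$, whose mean is $m/(2n)$.

\section{Illustrative examples}

The following two examples show how the bounds behave as the barriers grow.

\subsection{Two wells and a step statistic.}
This example is modelled on the obstruction in \cite{KHR}. Let $p=(\nu_1+\nu_2)/2$, where $\nu_1,\nu_2$ are positive log-concave densities with covariances between $I$ and $\kappa I$. Let their means be $-Re_1$ and $Re_1$, with $R\ge1+2\sqrt\kappa$. Let $T:\R^d\to[0,1]$ be smooth, equal to $0$ for $x_1\le-1$ and to $1$ for $x_1\ge1$. The learner can evaluate $T$ and $F_0=\log p-\theta_*T-b_*$, and does not know $\theta_*$ or $b_*$.

The score matching loss depends on $\theta$ only through samples in the slab $|x_1|<1$. By the tail bound for log-concave laws \cite[Lemma 5.7]{LV}, the loss is constant in $\theta$ with probability at least $1-ne^{1-(R-1)/\sqrt\kappa}$. Score matching therefore needs a sample size exponential in $R/\sqrt\kappa$.

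On the other hand, Chebyshev's inequality shows that $T$ takes each of the values $0$ and $1$ with probability at least $3/8$. Hence $\Var_pT\ge9/64$, and we can take $B=4$. Theorem \ref{thm:eff} applies with a sample size polynomial in $d$, $\kappa$ and $1/\eps$, and independent of $R$.

\subsection{Low temperature.}
Let $U\in C^2(\R^d)$ tend to infinity, with $e^{-U}$ integrable. Suppose that $U$ has $k$ global minimizers, at which its Hessian lies between $aI$ and $a'I$, with $a>0$. Let $p\propto e^{-\beta U-W}$, where $W$ is any measurable function with $|W|\le1$.

Take as wells the normalized restrictions of $e^{-\beta U}$ to disjoint balls around the minimizers on which $U$ is convex. By Laplace's method, the $p$-mass outside the balls is exponentially small in $\beta$, and $\beta\Cov(\nu_i)$ converges to the inverse Hessian. After a dilation by $\sqrt{2a'\beta}$, Assumption \ref{ass} holds for large $\beta$ with $\kappa=4a'/a$, $\lambda=e^2$ and exponentially small $w_0$. For models of bounded index $D$, the sample size in Theorem \ref{thm:pac} stays bounded as $\beta\to\infty$.

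\section{A polynomial-time implementation}

The complete estimator has four steps.
\begin{enumerate}[Step 1:]
\item Minimize \eqref{eq:pilot} on the first $n_1$ samples to obtain $f$.
\item Calibrate a ladder at each of the next $N^2$ samples, and sort the retained ladders.
\item Turn each remaining sample into a block by steps (a) and (b) of Section \ref{sec:final}.
\item Minimize \eqref{eq:loss} and return $\hat F$.
\end{enumerate}
We count real arithmetic operations, elementary functions, Gaussian and uniform draws, and evaluations of the model at unit cost. A walk takes at most $1/\eta$ steps in expectation, for any $f$. Steps 2 and 3 therefore have expected cost at most $nN^C$.

For an exponential family, Steps 1 and 4 are convex problems in $(\theta,b)$. The proofs compare the loss of the output only with the loss at functions $F$ satisfying $\E_p(F-\log p)^2\le1$. The minimization may thus be restricted to any ball of parameters containing these functions. The ellipsoid method then reaches tolerance $1/N$ in time polynomial in $m$, $n$, $N$, and the logarithms of the radius of the ball and of the largest $|T(x)|$ encountered. For a general class $\F$, we assume that the two regressions can be solved.

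\section{Conclusion}

For energy-based models whose data have log-concave wells, blindness to the mixing proportions can be removed at polynomial cost. For exponential families this entails no first-order loss of statistical efficiency. It would be useful to reduce the exponents, to make the dependence on $\kappa$ logarithmic, and to treat misspecified models.

\appendix

\section{Reversibility and logistic regression}\label{app:rev}

\begin{proof}[Proof of Proposition \ref{prop:rev}]
Let $\Pi$ be the $\sigma$-finite measure with density $G_\ell$ on level $\ell$, for $j\le\ell\le M$. Let $P$ be the sub-Markov kernel of one attempted move, with deaths removed. The probability of death in one attempted move is
\[
\omega:=1-P1=\tfrac13\one_{\ell=M}\,\frac{q}{q+G_M}.
\]
We check that $P$ is symmetric with respect to $\Pi$. The flux between levels $\ell$ and $\ell+1$ is $\frac13G_\ell G_{\ell+1}/(G_\ell+G_{\ell+1})$ in both directions. For a sideways move, let $q'$ be the density of $\cN(\bar y',N^{-4}I)$. As a function of $x$, the product $g_\ell(x)\prod_{i>\ell}\phi(y_i'-x)$ is a multiple of $q'(x)$. Hence $g_\ell(x)Q_\ell(x,x')$ is an integral over $y'$ of multiples of $q'(x)q'(x')$, and is symmetric in $(x,x')$. The function $f(x)\alpha_f(x,x')$ is also symmetric.

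Extend $h$ to all levels as the probability of dying before stopping. Then
\begin{equation}\label{eq:h}
h=\sum_{i\ge0}(1-\eta)^{i+1}P^i\omega=(1-\eta)(\omega+Ph).
\end{equation}
A birth trial starts its walk with the measure $(1-\eta)\omega\Pi$. By symmetry and Tonelli's theorem, the state at which it stops has law
\[
\sum_{i\ge0}\eta(1-\eta)^{i+1}(\omega\Pi)P^i=\eta\sum_{i\ge0}(1-\eta)^{i+1}(P^i\omega)\Pi=\eta h\Pi .
\]
Restricting to level $j$ proves the claim.
\end{proof}

We record two consequences for the occupation measure, which counts expected visits to a set of states. The occupation measure of a birth trial is $h\Pi\le\Pi$. Since $\Pi P\le\Pi$, a walk whose initial law is at most $\Pi$ has occupation measure at most $\Pi/\eta$.

Both regressions are controlled by the next lemma, a version of the usual Hellinger argument for maximum likelihood \cite{vdG}. In it, a block is a random list of $L$ slots, each of which is empty or contains an example $u$ with a label $\tau=\pm1$.

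\begin{lem}\label{lem:logit}
Let $\mathcal R$ be a pointwise measurable class of real functions with VC-subgraph index at most $D$. Suppose that the examples with label $\tau$ in a block have intensity $\sigma(\tau r_*(u))\Lambda(du)$, for some $r_*\in\mathcal R$ and some measure $\Lambda$. Given $n$ independent copies of the block, let $\hat r\in\mathcal R$ have total logistic loss at most that of $r_*$ plus $1$. Then
\[
\E\int\big(\sigma(\hat r)-\sigma(r_*)\big)^2d\Lambda\le CL\sqrt{D/n}.
\]
\end{lem}

\begin{proof}
Put $\gamma_r(u,\tau)=\sqrt{\sigma(\tau r(u))/\sigma(\tau r_*(u))}$. Since $\log t\le t-1$, the sum of $\gamma_{\hat r}-1$ over all examples is at least $-1/2$. For fixed $r$, the sum of $\gamma_r-1$ over one block has mean
\[
\int\Big(\sum_{\tau=\pm1}\sqrt{\sigma(\tau r)\sigma(\tau r_*)}-1\Big)d\Lambda
\le-\frac12\int\big(\sigma(r)-\sigma(r_*)\big)^2d\Lambda .
\]
We use the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{VW}. For a VC-subgraph class with index $D$ and envelope $H$, the expected supremum of the absolute centered sums of $n$ i.i.d.\ terms is at most $C\sqrt{nD}\,\|H\|_{L^2}$.

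Apply it to $\gamma_r-1$ separately for each slot and each label. These classes have index at most $CD$, because they come from $\mathcal R$ by a monotone transformation followed by multiplying by and adding fixed functions \cite[Lemma 2.6.18]{VW}. An envelope is $\sigma(\tau r_*)^{-1/2}$ times the indicator that the slot has label $\tau$. The $2L$ squared envelope norms add up to twice the mass of $\Lambda$, which is at most $2L$. So the norms add up to at most $2L$, and
\[
\frac n2\,\E\int\big(\sigma(\hat r)-\sigma(r_*)\big)^2d\Lambda\le\frac12+CL\sqrt{nD}.\qedhere
\]
\end{proof}

Define the symmetric function $\Delta=|\alpha_f-\alpha_p|$ and the error
\[
\err(f)=\iint\Delta(x,x')\,p(x)\psi(x'-x)\,dx\,dx'.
\]
Present the pair $(X_i,X_i')$ in random order as $(u_1,u_2)$, with label $+1$ if $X_i$ comes first. Given the pair, the label is $+1$ with probability $\sigma(\log p(u_1)-\log p(u_2))$, and the logistic loss is \eqref{eq:pilot}. Lemma \ref{lem:logit} with $L=1$ and Jensen's inequality give
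\begin{equation}\label{eq:err}
\E\err(f)\le C(D/n_1)^{1/4}=CN^{-107}.
\end{equation}

\section{Proof of the coverage theorem}\label{app:cover}

We first study one ladder driven by $p$, and then replace $p$ by $f$. We use three published facts.
\begin{enumerate}[(F1)]
\item An isotropic log-concave density on $\R^d$ is at least $e^{-Cd}$ times its supremum on the ball of radius $c$ about its mean \cite[Theorem 5.14]{LV}.
\item A log-concave density whose support has diameter $R$ has Poincar\'e constant at most $R^2/\pi^2$ \cite{PW,FNT}.
\item Suppose that the law of $X$ has Poincar\'e constant $C_P$, and that $Y\sim\cN(X,tI)$ given $X$. Then $\Var v(X)\le(1+C_P/t)\,\E\Var(v(X)\mid Y)$ for bounded $v$. This is the $\chi^2$ contraction of the heat flow \cite{CCSW,KO}.
\end{enumerate}

\subsection{Regular wells}
For a density $\mu$, let $\mu^+(y)=\sup_{|x-y|\le1/N}\mu(x)$. We call a log-concave probability density $\mu$ \emph{regular} if its support has diameter at most $N^2$, if $\mu\le N^3p$, and if $\int\mu^+\le4$.

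\begin{lem}\label{lem:reg}
Suppose that $w_i\ge N^{-2}$. The ball of radius $N^2/2$ about the mean of $\nu_i$ has $\nu_i$-mass at least $1-1/N$. The density $\mu$ obtained by conditioning $\nu_i$ on this ball is regular, and $p\ge w_i\mu/2$.
\end{lem}

\begin{proof}
By Chebyshev's inequality the mass outside the ball is at most $4\kappa d/N^4\le1/N$. Hence $\mu\le2\nu_i$ and $p\ge w_i\mu/2\ge N^{-3}\mu$. It remains to prove $\int\nu_i^+\le2$.

Translate the mean to $0$. Since $\Cov(\nu_i)\succeq I$, the conclusion of (F1) holds for $\nu_i$. Let $a=1/(cN)$ and $|x-y|\le1/N$. Then $(1-a)y=(1-a)x+ax''$ with $|x''|\le c$, so
\[
\nu_i((1-a)y)\ge\nu_i(x)^{1-a}\nu_i(x'')^a\ge e^{-Cad}\nu_i(x).
\]
Thus $\int\nu_i^+\le e^{Cad}(1-a)^{-d}\le2$ by \eqref{eq:N}.
\end{proof}

\subsection{The random tilts}
Fix a regular $\mu$ and let $z\sim\mu$. For $0\le\ell\le M$, let $\mu_\ell$ and $p_\ell$ be the probability densities proportional to $\mu g_\ell$ and $pg_\ell$. They depend only on $y_1,\dots,y_\ell$, and $\mu_\ell$ is the conditional law of $z$ given these observations. Define
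\[
Z_\ell=\frac{\int pg_\ell}{p(z)\int g_M},\qquad Z_\ell'=N^{-3}\frac{\int\mu g_\ell}{p(z)\int g_M}.
\]
Set also $\mu_{M+1}=q$, $Z_{M+1}=1$ and $Z'_{M+1}=N^{-3}\mu(z)/p(z)\le1$. When $f=p$, we have
\begin{equation}\label{eq:dom}
G_\ell=c_\ell Z_\ell\,p_\ell\ge c_\ell Z'_\ell\,\mu_\ell\qquad(0\le\ell\le M).
\end{equation}
Finally, for $0\le\ell\le M$, let
\[
O_\ell=\int\min\{\mu_\ell,\mu_{\ell+1}\},\qquad
\cE_\ell(v)=\frac12\iint\big(v(x)-v(x')\big)^2\mu_\ell(x)Q_\ell(x,x')\alpha_\mu(x,x')\,dx\,dx'.
\]

\begin{lem}\label{lem:tilts}
With probability at least $1-C/N$ over $(z,y_1,\dots,y_M)$, the following hold.
\begin{enumerate}[\upshape(i)]
\item $Z_\ell\le N^4Z_\ell'$ for $0\le\ell\le M+1$.
\item $N^{-9}\le Z'_\ell/Z'_{\ell+1}\le N^9$ for $0\le\ell\le M$.
\item $\sum_{\ell=0}^M1/O_\ell\le N^9$.
\item There are $\delta_0,\dots,\delta_M\ge0$ with sum at most $N^{-20}$ such that, for all $\ell\le M$ and all measurable $v:\R^d\to[0,1]$,
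\[
\Var_{\mu_\ell}v\le N^8\big(2N^{29}\cE_\ell(v)+\delta_\ell\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We begin with a tail bound of the kind used for convex bodies in \cite{KVZ}. Let $\bar\mu$ be the density of $\bar y$, so that $\mu_M/q=\mu/\bar\mu(\bar y)$. We have $\PP(|\bar y-z|>1/N)\le2^{d/2}e^{-N^2/4}\le N^{-29}$. Outside this event $\mu(z)\le\mu^+(\bar y)$. Hence, for $1\le A\le N^{29}$,
\begin{equation}\label{eq:tail}
\E\,\mu_M(\mu_M>Aq)=\PP\big(\mu_M(z)>Aq(z)\big)
\le N^{-29}+\int\bar\mu\,\one_{\bar\mu<\mu^+/A}\le\frac5A .
\end{equation}

(i) For $\ell\le M$, the quantity $N^{-3}Z_\ell/Z'_\ell$ is the likelihood ratio of $(y_1,\dots,y_\ell)$ under $z\sim p$ against $z\sim\mu$. For $\ell=M+1$ it is the likelihood ratio after $z$ is also revealed. These ratios form a nonnegative supermartingale starting at $1$, so their maximum exceeds $N$ with probability at most $1/N$.

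(ii) Since $g_\ell(z)=1$, we have $R_\ell:=Z'_\ell/Z'_{\ell+1}=\mu_{\ell+1}(z)/\mu_\ell(z)$. For $\ell<M$ this equals
\[
\frac{\phi(y_{\ell+1}-z)}{\int\phi(y_{\ell+1}-x)\mu_\ell(x)\,dx}.
\]
Integrating over $y_{\ell+1}$ gives $\E R_\ell^{-1}=1$. Jensen's inequality and the bound on the diameter give
\[
\E R_\ell\le\E\iint\frac{\phi(y-z)^2}{\phi(y-x)}\,dy\,\mu_\ell(x)\,dx
=\E\int e^{|x-z|^2/N^4}\mu_\ell(x)\,dx\le e.
\]
For the last level, $\E R_M\le1$, and $\PP(R_M<N^{-9})\le5N^{-9}$ by \eqref{eq:tail}. Markov's inequality and a union bound over the $N^8+1$ levels prove (ii).

(iii) For $\ell<M$, Jensen's inequality gives
\[
O_\ell\ge\int\frac{\mu_{\ell+1}}{1+\mu_{\ell+1}/\mu_\ell}\ge\Big(1+\int\frac{\mu_{\ell+1}^2}{\mu_\ell}\Big)^{-1}.
\]
Thus $\E[1/O_\ell]\le1+\E R_\ell\le4$, and $\sum_{\ell<M}1/O_\ell\le N^9/2$ except with probability $8/N$. By \eqref{eq:tail}, we also have $O_M\ge N^{-1}\mu_M(\mu_M\le Nq)\ge1/(2N)$ except with probability $10/N$.

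(iv) Take $A=N^{29}$. Write $\E_\ell$ for expectation given $y_1,\dots,y_\ell$, and let $\delta_\ell=\E_\ell\,\mu_M(\mu_M>Aq)$. By \eqref{eq:tail}, $\sum_\ell\delta_\ell\le N^{-20}$ except with probability $10/N$. If $0<\mu_M\le Aq$ at both $x$ and $x'$, then
\[
\mu_M(x)\mu_M(x')\le A\min\{\mu_M(x)q(x'),\,q(x)\mu_M(x')\}\le2A\,\mu_M(x)q(x')\alpha_\mu(x,x').
\]
The other pairs have $\mu_M\otimes\mu_M$-mass at most $2\mu_M(\mu_M>Aq)$. The definition of the sideways proposal gives $\E_\ell[\mu_M(x)q(x')]=\mu_\ell(x)Q_\ell(x,x')$. Writing the variance as half the mean squared difference, we obtain
\[
\E_\ell\Var_{\mu_M}v\le2A\,\cE_\ell(v)+\delta_\ell .
\]
This proves the claim for $\ell=M$. For $\ell<M$, the remaining observations are equivalent to one Gaussian observation of variance $N^4/(M-\ell)\ge N^{-4}$. The density $\mu_\ell$ is log-concave and has the same support as $\mu$. By (F2) and (F3),
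\[
\Var_{\mu_\ell}v\le(1+N^8/\pi^2)\,\E_\ell\Var_{\mu_M}v\le N^8\,\E_\ell\Var_{\mu_M}v.
\]
For fixed $y_1,\dots,y_\ell$ these inequalities are deterministic, so they hold for all $v$ at once.
\end{proof}

\subsection{A ladder driven by the true density}

\begin{lem}\label{lem:ideal}
Let $\mu$ be regular, let $z\sim\mu$, and calibrate the ladder with $f=p$. With probability at least $1-C/N$, the ladder is retained, every value of $c_\ell$ that is tried satisfies $c_\ell Z_\ell\le16N^4$, and
\[
G_0\ge p,\qquad\int(1-h)\,d\mu\le1/N .
\]
\end{lem}

\begin{proof}
Fix $z,y_1,\dots,y_M$ satisfying Lemma \ref{lem:tilts}.

\emph{Step 1.} Consider the walk with lowest level $j$, and suppose that
\begin{equation}\label{eq:bal}
N^{-4}\le c_\ell Z'_\ell\le16\qquad(j\le\ell\le M).
\end{equation}
We show that $\int(1-h(j,x))\mu_j(x)\,dx\le1/N$.

Use the notation of Appendix \ref{app:rev}. By (i), the mass of $\Pi$ is at most $32N^{12}$. Put $v=1-h$, write $v_\ell$ for its restriction to level $\ell$, and set $v_{M+1}=0$. Equation \eqref{eq:h} gives $(I-P)v=\eta h/(1-\eta)$, so
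\[
\langle v,(I-P)v\rangle_\Pi=\frac{\eta}{1-\eta}\int h(1-h)\,d\Pi\le16\eta N^{12}.
\]
By symmetry of $P$, the left side equals
\[
\frac12\iint\big(v(\zeta)-v(\zeta')\big)^2\,\Pi(d\zeta)P(\zeta,d\zeta')+\int v^2\omega\,d\Pi .
\]
The function $ab/(a+b)$ is increasing in each variable, homogeneous of degree one, and at least $\min\{a,b\}/2$. Using $p\ge N^{-3}\mu$ and \eqref{eq:bal}, we see that the sideways moves on level $\ell$ contribute at least $N^{-4}\cE_\ell(v_\ell)/3$. By \eqref{eq:dom}, the moves between $\ell$ and $\ell+1$ contribute at least $N^{-4}J_\ell/6$, where
\[
J_\ell=\int(v_\ell-v_{\ell+1})^2\min\{\mu_\ell,\mu_{\ell+1}\}.
\]
For $\ell=M$ this contribution is the term containing $\omega$. With all sums over $j\le\ell\le M$, we conclude that
\[
\sum\big(\cE_\ell(v_\ell)+J_\ell\big)\le96\eta N^{16}=96N^{-49}.
\]

Let $\bar v_\ell$ and $V_\ell$ be the mean and variance of $v_\ell$ under $\mu_\ell$. By (iv), $\sum V_\ell\le193N^{-12}$. Write
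\[
\bar v_\ell-\bar v_{\ell+1}=(\bar v_\ell-v_\ell)+(v_\ell-v_{\ell+1})+(v_{\ell+1}-\bar v_{\ell+1}).
\]
Squaring and integrating against $\min\{\mu_\ell,\mu_{\ell+1}\}$ gives $O_\ell(\bar v_\ell-\bar v_{\ell+1})^2\le3(V_\ell+J_\ell+V_{\ell+1})$. Since $\bar v_{M+1}=V_{M+1}=0$, the Cauchy--Schwarz inequality and (iii) yield
\[
\bar v_j^2\le\Big(\sum\frac1{O_\ell}\Big)\sum O_\ell(\bar v_\ell-\bar v_{\ell+1})^2\le CN^{-3}\le N^{-2}.
\]

\emph{Step 2.} Call a calibration test wrong if it accepts a value whose success probability is at most $\eta$, or rejects one whose success probability is at least $4\eta$. By the Chernoff bounds, each test is wrong with conditional probability at most $e^{-N/3}$. Hence no test is wrong, except with probability $N^9e^{-N/3}\le1/N$. On this event we prove \eqref{eq:bal} by downward induction.

Suppose that $N^{-4}\le c_\ell Z'_\ell\le16$ for $j<\ell\le M+1$. For $j=M$ this follows from (i). By (ii), $c_{j+1}Z_j'\in[N^{-13},16N^9]$. So the first value in \eqref{eq:cand} has $c_jZ'_j<8$, and the last has $c_jZ'_j\ge N/2\ge8$. Some value therefore has $c_jZ_j'\in[8,16)$. By Proposition \ref{prop:rev}, \eqref{eq:dom} and Step 1, its success probability is at least $8\eta(1-1/N)\ge4\eta$. The search accepts this value or an earlier one.

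Every value tried thus has $c_jZ'_j<16$, and hence $c_jZ_j\le16N^4$. The success probability of any value is at most $\eta c_jZ_j$, so the accepted value has $c_jZ_j>1$. By (i), it has $c_jZ'_j\ge N^{-4}$, which completes the induction. At $j=0$ we get $G_0=c_0Z_0p\ge p$, and Step 1 gives the bound on $h$.
\end{proof}

\subsection{A ladder driven by the learned function}

\begin{lem}\label{lem:real}
Fix a positive measurable $f$ and a regular $\mu$. Let $z,X\sim\mu$ be independent, and calibrate the ladder with $f$ and seed $z$. Except with probability $C/N+CN^{106}\err(f)$, the ladder is retained, a walk from $(0,X)$ dies, and $G_0(X)\ge p(X)/2$.
\end{lem}

\begin{proof}
Run the construction with $p$ and with $f$, using the same $z$, $y_i$, proposals and uniform variables. Quantities of the run with $f$ carry a tilde in this proof. While the runs agree, only three kinds of decision can differ: sideways moves, the entry of a birth trial, and death.

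For a sideways move the acceptance probabilities differ by $\Delta(x,x')$. Entry and death are governed by $\sigma(\log c_M+\log f(x)-\log f(z))$ and its complement. We have $N^{-14}\le c_M\le N^{14}$ and $\sigma'(r+b)\le e^{|b|}\sigma'(r)$. So these probabilities differ by at most $N^{14}\Delta(z,x)$. Define the function of $(z,y_1,\dots,y_M)$
\begin{align*}
\Xi={}&16N^4\sum_{\ell=0}^M\iint\Delta(x,x')\,p_\ell(x)Q_\ell(x,x')\,dx\,dx'\\
&+N^{14}\int\Delta(z,x)\,q(x)\Big(1+N^{14}\frac{p(x)}{p(z)}\Big)dx .
\end{align*}
Consider a birth trial in which all current constants satisfy $c_\ell Z_\ell\le16N^4$. The probability of a disagreement is at most the expected sum of the differences above along the run with $p$. That run has occupation measure at most $\Pi$, and $G_M\le N^{14}qp/p(z)$. The probability of a disagreement is therefore at most $\Xi$.

To bound $\E\Xi$, suppose first that $z\sim p$. Then a draw $x\sim p_\ell$ has the same joint law with $y_1,\dots,y_\ell$ as $z$ has. It follows that
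\[
\E[p_\ell(x)Q_\ell(x,x')]=p(x)\psi(x'-x),\qquad\E[q(x)\mid z]=\psi(x-z).
\]
Since $\Delta$ and $\psi$ are symmetric, $\E\Xi\le(32N^{12}+N^{14}+N^{28})\err(f)$. Returning to $z\sim\mu\le N^3p$, we get
\begin{equation}\label{eq:Xi}
\E\Xi\le2N^{31}\err(f).
\end{equation}

Calibration has at most $N^{75}$ trials. Except with probability $C/N+N^{75}\E\Xi$, the conclusions of Lemma \ref{lem:ideal} hold and both runs select the same constants. Fix such an outcome. Couple one further birth trial, and one walk started from $p\le G_0$ on level $0$. Proposition \ref{prop:rev} and the two occupation bounds give
\[
\int(G_0h-\tilde G_0\tilde h)_+\le\Xi/\eta,\qquad\int|h-\tilde h|\,p\le\Xi/\eta .
\]
The second inequality implies $\int(1-\tilde h)\,d\mu\le1/N+N^3\Xi/\eta$. Wherever $h\ge3/4$ and $\tilde G_0<p/2$, we have $G_0h-\tilde G_0\tilde h\ge p/4$. So the first inequality implies
\[
\mu(\tilde G_0<p/2)\le4/N+4N^3\Xi/\eta .
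\]
The total failure probability is at most $C/N+(N^{75}+5N^{68})\E\Xi$, and \eqref{eq:Xi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $\varphi(x)$ be the probability that the conclusion fails when $X=x$. Because the ladders are sorted, the conclusion holds as soon as there is one retained ladder $s$ on which the walk dies and $G^s(x)\ge p(x)/2$.

Fix $i$ with $w_i\ge N^{-2}$, and take $\mu$ from Lemma \ref{lem:reg}. Since $p\ge w_i\mu/2$, each seed can be generated by tossing a coin with success probability $w_i/2$, drawing from $\mu$ on success and from the residual law otherwise. Some coin succeeds except with probability $e^{-N^2w_i/2}$. Given the coins, the first successful seed has law $\mu$ and is independent of $f$. Lemma \ref{lem:real} and \eqref{eq:err} give
\[
\int\varphi\,d\nu_i\le\frac1N+\int\varphi\,d\mu\le\frac CN+e^{-N^2w_i/2}.
\]
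The wells with $w_i<N^{-2}$ have total weight at most $k/N^2$. Also $we^{-N^2w/2}\le N^{-2}$ for all $w\ge0$, and $\sum_{i\ge1}w_i\le1$. Therefore $\int\varphi\,\underline p\le C/N$. By Assumption \ref{ass},
\[
\int\varphi\,p\le w_0+\lambda\int\varphi\,\underline p\le w_0+C\lambda/N.\qedhere
\]
\end{proof}

\section{Proofs of the error bounds}\label{app:error}

Given $f$ and the ladders, the $n_2$ blocks are i.i.d. Each has at most $L=1+N^{68}$ independent slots, one for the data point and one for each birth trial. Write $r_*=r_{\log p}$, and let $\Lambda$ have density $(p+NG^s)\chi_s$ at $(s,x)$. The examples with label $\tau$ then have intensity $\sigma(\tau r_*)\Lambda$. On the event of Theorem \ref{thm:cover}, the recorded example satisfies $e^{r_*}\le2/N$.

\begin{proof}[Proof of Theorem \ref{thm:pac}]
For the analysis, apply step (a) to the fresh sample $X$. The probability that it is recorded with $e^{r_*}<1/(NL)$ is at most
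\[
\frac1{NL}\,\E\sum_s\int NG^s\chi_s\le\frac1N,
\]
because a block has at most $L$ negative examples. By Theorem \ref{thm:cover}, except with probability $w_0+C\lambda/N$, the point $X$ is recorded with $|r_*|\le\log(NL)$.

We have $\sigma'(r)\ge e^{-|r|}/4$. At such a point, $|\hat F-\log p|>\eps$ therefore implies
\[
|\sigma(r_{\hat F})-\sigma(r_*)|\ge\frac{\eps}{4eNL}.
\]
Given $f$ and the ladders, the recorded point is independent of $\hat F$ and its law is at most $\Lambda$. Lemma \ref{lem:logit} and Markov's inequality yield
\[
\PP\big(|\hat F(X)-\log p(X)|>\eps\big)\le w_0+\frac{C\lambda}N+\frac{CN^2L^3}{\eps^2}\sqrt{\frac D{n_2}}.
\]
By \eqref{eq:size}, $n_2\ge DN^{428}$ and $1/\eps\le N$, so the last term is at most $CN^{-6}$. The claim follows when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We approximate the loss by a quadratic and use convexity, as in \cite{HP}. Let $\Phi=(1,\Psi)$. Then $\E_p\Phi\Phi^\top=I$ and $\E_pe^{|\Phi|/B}\le6$, and $m=\E_p|\Psi|^2\le2B^2$. Parametrize $\F$ by
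\[
F_t=\log p+n_2^{-1/2}\langle t,\Phi\rangle,\qquad t\in\R^{m+1}.
\]
The last $m$ coordinates of $t$ are $\sqrt{n_2}\,\I^{1/2}(\theta-\theta_*)$. Put $K(t)=\LL(F_t)-\LL(\log p)$. Let $S=n_2^{-1/2}\sum(0,\Psi(X_i))$, where the sum is over the last $n_2$ samples.

For the data point $X$ of a block, let $a=\sigma(-r_*(s,X))$ if it is recorded with index $s$, and let $a=0$ otherwise. Theorem \ref{thm:cover} gives $\E(1-a)\le w_0+C\lambda/N\le C\eps'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lost}
\E\big[(1-a)|\Phi(X)|^2\big]\le CB^2\sqrt{\eps'}.
\end{equation}
Write $\E'$ for expectation given $f$ and the ladders. Since $\sigma'(r)=\sigma(r)\sigma(-r)$, every $p$-integrable function $H(x)$ satisfies
\begin{equation}\label{eq:id}
\int\sigma'(r_*)H\,d\Lambda=\E'[aH(X)].
\end{equation}

\emph{The gradient.} The contribution of one block to $-\sqrt{n_2}\,\nabla K(0)$ is
\[
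U=a\Phi(X)-\sum_{\text{negative examples}}\sigma(r_*)\Phi .
\]
By \eqref{eq:id}, $\E'U=0$. The centered vector $U-(0,\Psi(X))$ differs by a constant from $-(1-a)\Phi(X)-\sum\sigma(r_*)\Phi$. Adding the variances of the independent slots gives
\begin{align*}
\E'|U-(0,\Psi(X))|^2
&\le\E'\big[(1-a)^2|\Phi(X)|^2\big]+\int\sigma(-r_*)\sigma(r_*)^2|\Phi|^2d\Lambda\\
&=\E'\big[\big((1-a)^2+a(1-a)\big)|\Phi(X)|^2\big]=\E'\big[(1-a)|\Phi(X)|^2\big].
\end{align*}
By \eqref{eq:lost}, $\E|\nabla K(0)+S|^2\le CB^2\sqrt{\eps'}$.

\emph{The Hessian.} We have $\nabla^2K(0)=n_2^{-1}\sum\sigma'(r_*)\Phi\Phi^\top$, summed over all examples. By \eqref{eq:id}, its conditional mean is $\E'[a\Phi\Phi^\top]$. By independence of the slots and $\sigma'\le1$, its conditional variance in Frobenius norm is at most $\E_p|\Phi|^4/n_2$. Thus
\[
\E\|\nabla^2K(0)-I\|\le CB^2\big(\sqrt{\eps'}+n_2^{-1/2}\big).
\]

\emph{The remainder.} We have $|\sigma''(r+b)|\le e^{|b|}\sigma'(r)$. For $|t|\le\sqrt{n_2}/(2B)$, the remainder in the second-order Taylor expansion of $K$ is therefore at most $|t|^3n_2^{-1/2}W$, where
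\[
W=n_2^{-1}\sum\sigma'(r_*)|\Phi|^3e^{|\Phi|/(2B)}.
\]
By \eqref{eq:id}, $\E W\le CB^3$.

\emph{The minimizer.} Let $\rho=3\sqrt{m/\eps}$, which is at most $\sqrt{n_2}/(2B)$. Put
\[
\Gamma=\sup_{|t|\le\rho}\big|K(t)+\langle t,S\rangle-\tfrac12|t|^2\big|.
\]
Since $n_2^{-1/2}\le\eps'$, the three estimates give
\[
\E\Gamma\le C\rho^3B^3(\eps')^{1/4}\le CB^6\eps^{-3/2}(\eps')^{1/4}\le\eps^3/256
\]
if $c$ is small enough. Also $\E|S|^2=m$ and $\rho-1\ge2\sqrt{m/\eps}$. By Markov's inequality, with probability at least $1-\eps/2$ we have both $\Gamma\le\eps^2/64$ and $|S|\le\rho-1$.

On this event, $K(t)-K(S)\ge\eps^2/8-2\Gamma>\eps^2/16$ on the sphere $|t-S|=\eps/2$. By convexity the same bound holds outside the sphere. The optimization tolerance is $1/N\le\eps^2/16$, so the parameter $\hat t$ of $\hat F$ satisfies $|\hat t-S|\le\eps/2$.

It remains to account for the first $n-n_2$ samples. We have $(n-n_2)/n_2\le3/N$, and hence
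\[
\E\big|\sqrt{n/n_2}\,S-(0,S_n)\big|^2=m\,\frac{n-n_2}{n_2}\le\frac{6B^2}N\le\frac{\eps^3}{64}.
\]
This difference has norm at most $\eps/4$, except with probability $\eps/4$. Since $\sqrt{n/n_2}\le3/2$, with probability at least $1-\eps$ we obtain
\[
\big|\sqrt n\,\I^{1/2}(\hat\theta-\theta_*)-S_n\big|\le\sqrt{n/n_2}\,|\hat t-S|+\eps/4\le\eps.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Bar} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Austral. J. Phys.}, 18, 1965.

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{CG} C.~Ceylan and M.~U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. In \emph{ICML}, 2018.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

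\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem{CKMM} S.~Chewi, A.~Kalavasis, A.~Mehrotra, and O.~Montasser. DDPM score matching and distribution learning. Preprint, 2025.

\bibitem{CJ} S.~Chib and I.~Jeliazkov. Marginal likelihood from the Metropolis--Hastings output. \emph{J. Amer. Statist. Assoc.}, 96, 2001.

\bibitem{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem{FNT} V.~Ferone, C.~Nitsch, and C.~Trombetti. A remark on optimal weighted Poincar\'e inequalities for convex domains. \emph{Rend. Lincei Mat. Appl.}, 23, 2012.

\bibitem{GT} C.~J. Geyer and E.~A. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. \emph{J. Amer. Statist. Assoc.}, 90, 1995.

\bibitem{GHG} P.~Glaser, K.~H. Huang, and A.~Gretton. Near-optimality of contrastive divergence algorithms. In \emph{NeurIPS}, 2024.

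\bibitem{GH} M.~U. Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem{Hin} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.}, 14, 2002.

\bibitem{HP} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

\bibitem{Hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6, 2005.

\bibitem{KLM} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms}, 10, 1989.

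\bibitem{KO} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans. Inform. Theory}, 2025.

\bibitem{KHR} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. In \emph{ICLR}, 2023.

\bibitem{KLV} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. In \emph{COLT}, 2025. arXiv:2411.09117.

\bibitem{KV} F.~Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. arXiv:2310.01762, 2023.

\bibitem{KVZ} Y.~Kook, S.~S. Vempala, and M.~S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. In \emph{NeurIPS}, 2024.

\bibitem{LPSR} H.~Lee, C.~Pabbaraju, A.~Sevekari, and A.~Risteski. Pitfalls of Gaussians as a noise distribution in NCE. In \emph{ICLR}, 2023.

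\bibitem{LS} H.~Lee and M.~Santana-Gijzen. Sampling from multimodal distributions with warm starts: non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977, 2025.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{LKL} B.~L\"utke Schwienhorst, N.~Klein, and J.~Lederer. Diffusion-based denoising beats vanilla score matching in parameter estimation: a theoretical explanation. arXiv:2605.22950, 2026.

\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19, 1992.

\bibitem{MS} I.~Murray and R.~Salakhutdinov. Evaluating probabilities under high-dimensional latent variable models. In \emph{NIPS}, 2008.

\bibitem{PRS} C.~Pabbaraju, D.~Rohatgi, A.~Sevekari, H.~Lee, A.~Moitra, and A.~Risteski. Provable benefits of score matching. In \emph{NeurIPS}, 2023.

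\bibitem{PW} L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 5, 1960.

\bibitem{QR} Y.~Qin and A.~Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. In \emph{COLT}, 2024. arXiv:2306.09332.

\bibitem{SOL} T.~Schr\"oder, Z.~Ou, J.~N. Lim, Y.~Li, S.~J. Vollmer, and A.~B. Duncan. Energy discrepancies: a score-independent loss for energy-based models. arXiv:2307.06431, 2023.

\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WK} L.~K. Wenliang and H.~Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

\bibitem{YM} O.~Yair and T.~Michaeli. Contrastive divergence learning is a time reversal adversarial game. In \emph{ICLR}, 2021.

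\bibitem{ZKH} M.~Zhang, O.~Key, P.~Hayes, D.~Barber, B.~Paige, and F.-X. Briol. Towards healing the blindness of score matching. arXiv:2209.07396, 2022.

\end{thebibliography}

\end{document}
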